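# Solving Continuous Positional Games in Polynomial Time from Lasso Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schewe reduced parity and mean payoff games to linear programming in the unit cost model. We extend this connection to all deterministic, turn-based, zero sum games on finite graphs whose payoff is continuous and admits optimal memoryless strategies for both players. The payoff is accessed only through an oracle that tells whether one ultimately periodic word is at least as good as another after every prefix. We give a deterministic polynomial time Turing reduction from these games to mean payoff games. With the recent polynomial time algorithms for the latter, this yields exact optimal strategies in time polynomial in the size of the graph, independently of the payoff. The best previous bound we know of is randomised and subexponential, even for one player. Given an additional oracle for one player games, the reduction also covers the positional and stationary payoffs that are pointwise limits of continuous positional ones.

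## 1 Introduction

How much of the tractability of a game is due to its arithmetic, and how much to the existence of memoryless strategies?

**Linear programming** was tied to parity and mean payoff games by Schewe [1]. His reduction exploits that, under memoryless strategies, only the signs of cycles matter. Its coefficients are huge, so it calls for an algorithm whose cost does not depend on the numbers involved. Allamigeon et al. [2] developed this connection for simplex algorithms. A recent preprint by OpenAI [3] gives strongly polynomial algorithms for both linear programming and mean payoff games. Comin [4] gives explicit bounds for the games, and Lu, Xiao and Fang [5] allow a fixed number of random vertices.

These results concern particular payoffs. Memoryless determinacy holds far more widely: Gimbert and Zielonka [6] showed that it passes from the one player games of both players to two player games, whatever the payoff. Their theorem does not provide an efficient algorithm.

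**Continuous positional payoffs** are those that admit optimal memoryless strategies for both players, and for which the distant future has a uniformly small effect. They include discounted sums with a separate discount factor for every letter. They also include arbitrary non-linear discounting, as in the recursive utilities of Koopmans [7].

Kozachinskiy [8] characterised this class and studied its algorithms, using an oracle that compares lassos, that is, ultimately periodic words. For $n$ vertices and $m$ edges, he obtained expected time $e^{O(\log m+\sqrt{n\log m})}$. We know of no better bound for the class, even with one player.

The new algorithm for max-norm contractions [3, 9] does not close this gap. It approximates a fixed point, and it needs coordinates in which the map is contracting. Here no coordinates are given, and the payoffs of different lassos can be arbitrarily close.

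**The reduction** in this paper shows that games with a continuous positional payoff can be solved exactly, in deterministic polynomial time, with lasso comparisons and an oracle for mean payoff games. By [3, 4], the second oracle can be dropped. The reduction itself does not depend on these preprints. It has three ingredients.

1. On every finite set of plays, the payoff can be rescaled so that putting a letter in front of two plays never increases their distance. The algorithm never computes this scale.
2. If lower and upper bounds on the values differ at every vertex, then some edge weights are negative on all cycles below the lower bounds and positive on all cycles above the upper bounds. We try to learn such weights. Each attempt defines a mean payoff game, and the true best response to its winning strategy refutes the attempt. Learning cannot fail for long while suitable weights exist, so the bounds soon meet at some vertex.
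3. Best responses can be found by a Newton iteration, which we analyse in the same hidden scale.

The second ingredient also applies to limits of continuous positional payoffs, provided that the limit is positional and stationary (Section 2). For these, two player games reduce in polynomial time to one player games, lasso comparisons and mean payoff games.

Several ideas come from earlier work. Koopmans, Diamond and Williamson [10] constructed a scale as in (1) for stationary utilities with strictly increasing aggregators. We prove a finite version that allows weakly increasing maps on disconnected sets. Learning weights with the ellipsoid method is due to Maass and Turán [11], and collecting best responses for both players recalls the double oracle method [12]. Short substitutes for real data appear in [13, 3]. Our analysis of Newton's method follows the pattern of shrinking gaps and vanishing edges that Radzik [14] and Dadush et al. [15] use for linear data.

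## 2 Games with Positional Payoffs

**Arenas.** An *arena* $\mathcal A$ is a finite directed graph without sinks, with $n$ vertices and $m$ edges. Parallel edges are allowed. Each vertex belongs to the Maximiser or the Minimiser, and each edge carries a letter from a finite alphabet $C$. A *play* is an infinite path, whose next edge is always chosen by the owner of the current vertex. We identify paths with their words. A *cycle* is always simple.

**Strategies.** A (memoryless) *strategy* selects one outgoing edge at each vertex of a player. Deleting that player's other edges under a strategy $\sigma$ gives the arena $\mathcal A_\sigma$. An arena is *solitary* if all vertices with more than one outgoing edge have the same owner.

**Payoffs.** A *payoff* is a function $\varphi:C^\omega\to\mathbb R$. It is

- *positional* if every arena has strategies $\sigma$ for the Maximiser and $\tau$ for the Minimiser, and numbers $value(v)$, such that all plays from $v$ have payoff at least $value(v)$ in $\mathcal A_\sigma$ and at most $value(v)$ in $\mathcal A_\tau$; such strategies are *optimal*;
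- *continuous* if it is continuous in the product topology;
- *stationary* if $\varphi(\alpha)\le\varphi(\beta)$ implies $\varphi(a\alpha)\le\varphi(a\beta)$ for every letter $a$.

A *lasso* is a word $uv^\omega$, represented by $u$ and $v$. To *solve* a game is to compute optimal strategies for both players. Their joint play from $v$ is a lasso with payoff $value(v)$. Our algorithms store all values as lassos.

Write $\alpha\preceq\beta$ if $\varphi(u\alpha)\le\varphi(u\beta)$ for all $u\in C^*$. A *lasso comparison* decides $\alpha\preceq\beta$ for two lassos, at unit cost. For a stationary payoff, it simply decides $\varphi(\alpha)\le\varphi(\beta)$. Polynomial time always means polynomial in $n+m$.

**Proposition 1.** [8] *A continuous payoff is positional if, and only if, any two words are comparable under $\preceq$.* □

The following construction, also from [8], lets us assume stationarity.

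**Lemma 1.** *For every continuous positional payoff $\varphi$ there is a continuous, positional and stationary payoff $\psi$ such that $\psi(\alpha)\le\psi(\beta)$ if, and only if, $\alpha\preceq\beta$. Optimal strategies for $\psi$ are optimal for $\varphi$.*

*Proof.* Put $\psi(\alpha)=\sum_{u\in C^*}(2|C|)^{-|u|}\varphi(u\alpha)$. As $\varphi$ is bounded, the series converges uniformly and $\psi$ is continuous. If $\alpha\preceq\beta$, the two series compare term by term. Some term compares strictly unless $\beta\preceq\alpha$ as well. Since $\preceq$ is total, this proves the equivalence.

The relation $\preceq$ is preserved by prefixing a letter, so $\psi$ is stationary, and positional by Proposition 1. The last claim holds because $\psi(\alpha)\le\psi(\beta)$ implies $\varphi(\alpha)\le\varphi(\beta)$. □

**Terminals.** It is convenient to allow *terminal* vertices, which have no outgoing edges and are labelled with a lasso. A play that reaches a terminal continues with that word. This merely abbreviates a part of the arena without choices.

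**Lemma 2.** *Let $\varphi$ be positional and stationary.*

1. *Turning a vertex $v$ into a terminal whose lasso has payoff $value(v)$ changes no value.*
2. *Optimal strategies can be found by computing and comparing the values of $O(m)$ sub-arenas.*

*Proof.* (1) Let $\sigma,\tau$ be optimal in the original arena, and let $p$ be a path in $\mathcal A_\sigma$ from a vertex $u$ to $v$. Following $p$ by the joint play of $\sigma$ and $\tau$ from $v$ gives payoff at least $value(u)$. By stationarity, following $p$ by the new lasso gives the same payoff. Plays that avoid $v$ are unaffected, so $\sigma$ still guarantees $value(u)$. The argument for $\tau$ is symmetric.

(2) Consider each of the Maximiser's edges once. Delete it if this creates no sink and changes no value. Let $\sigma$ be optimal in the resulting arena. It guarantees the original values, so any remaining Maximiser edge outside $\sigma$ would have been deleted when it was considered. Hence only $\sigma$ remains. Then treat the Minimiser in the same way, starting from the original arena. □

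**Mean Payoff Games.** Given integer edge weights $w$, let $w(c)$ be the total weight of a cycle $c$. Let $M_{\ge0}$ be the set of vertices with non-negative mean payoff value. Under an optimal Maximiser strategy, no play leaves $M_{\ge0}$, and all cycles within it have $w(c)\ge0$. Under an optimal Minimiser strategy, no play leaves the complement, and all cycles within the complement have $w(c)<0$. A *mean payoff oracle* returns $M_{\ge0}$ and two such strategies.

**Proposition 2.** [3], [4, Theorem 1] *The values and optimal memoryless strategies of a mean payoff game with integer weights in binary can be computed in deterministic time polynomial in the input length.* □

**Learning Weights.** We use the method of [11] in the following form.

**Proposition 3.** *There is a deterministic* learner *that runs for polynomially many rounds in $m$, and in total time polynomial in $m$. In round $t$ it proposes $w_t\in\mathbb Z^m$ and receives an arbitrary non-zero $z_t\in\{-1,0,1\}^m$ with $z_t\cdot w_t\le0$. After its last round, no $w\in\mathbb R^m$ satisfies $z_t\cdot w>0$ for all $t$.*

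*Proof.* Run the central-cut ellipsoid method [16, Theorem 3.2.1] from the ball of radius $m(m!+1)$ until the volume is below $(2/m)^m$. Propose an integer vector that is a positive multiple of the current centre, and cut with $z_t$. No point of the ball that satisfies all inequalities $z_t\cdot w\ge0$ is cut off.

If the strict system were feasible, Cramer's rule would give a $w$ with $z_t\cdot w\ge1$ for all $t$ and $\|w\|_\infty\le m!$. The cube of side $2/m$ around $w$ would then lie in the last ellipsoid, which is too small. □

## 3 Reduction

We construct the hidden scale in Subsection 3.1 and use it to separate cycles in Subsection 3.2. Subsection 3.3 reduces two player games to solitary games, and Subsection 3.4 solves those. The results are combined in Subsection 3.5.

In Subsections 3.1, 3.2 and 3.4, $\psi$ is a continuous stationary payoff, and $K=\psi(C^\omega)$ is its compact range.

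### 3.1 A Hidden Scale

By stationarity, each letter $a$ defines a non-decreasing map $f_a:K\to K$ through $f_a(\psi(\alpha))=\psi(a\alpha)$. This map is continuous. Indeed, if $\psi(\alpha_i)\to x$, then every accumulation point $\alpha$ of the $\alpha_i$ has $\psi(\alpha)=x$. By compactness, $\psi(a\alpha_i)\to f_a(x)$.

We extend $f_a$ by linear interpolation to a continuous non-decreasing self-map of $H=[\min K,\max K]$. For a word $u=a_1\cdots a_k$, put $f_u=f_{a_1}\circ\dots\circ f_{a_k}$. We use the same notation for edges and paths.

The endpoints of $f_u(H)$ are payoffs of two words with the common prefix $u$. Uniform continuity of $\psi$ therefore gives

$$\max_{|u|=k}\ \operatorname{length} f_u(H)\longrightarrow0\qquad(k\to\infty).\tag{1}$$

For non-empty $u$, the iterates of $f_u$ thus converge to $\psi(u^\omega)$ from every starting point, and they do so monotonically. Hence $\psi(u^\omega)$ is the only fixed point of $f_u$, and

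$$f_u(x)>x\iff x<\psi(u^\omega).\tag{2}$$

A single $f_a$ may still stretch distances by any factor. On finite sets, this can be undone for all letters at once.

**Lemma 3.** *For every finite $X\subseteq K$ there is a strictly increasing $\mu:X\to\mathbb R$ such that, for every letter $a$, the function*
$$r_a(x)=\mu(f_a(x))-\mu(x)$$
*is non-increasing on $\{x\in X\mid f_a(x)\in X\}$.*

*Proof.* Call the open intervals between consecutive points of $X$ *gaps*. We seek a positive length $\ell_g$ for each gap $g$, subject to the following linear constraints. Whenever $x<y$ and $x,y,f_a(x),f_a(y)\in X$, the total length of the gaps in $[f_a(x),f_a(y)]$ is at most that of the gaps in $[x,y]$. We can then let $\mu(x)$ be the total length of the gaps below $x$.

Suppose there is no positive solution. Non-negative solutions can be added, so some gap $G$ has $\ell_G=0$ in all of them. By Farkas' lemma, $\ell_G\le0$ follows from $\ell\ge0$ and a non-negative rational combination of the constraints. After clearing denominators, we obtain closed intervals $I_1,\dots,I_p$ with endpoints in $X$, possibly repeated, and letters $a_1,\dots,a_p$. With $I_0$ the closure of $G$, they satisfy, for every gap $g$,

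$$|\{i\ge0\mid g\subseteq I_i\}|\ \le\ |\{j\ge1\mid g\subseteq f_{a_j}(I_j)\}|.$$

Fix an injection $\pi_g$ from the left set into the right set.

A *token* is a pair $(i,t)$ with $t\in I_i$. A token $(j,t)$ with $j\ge1$ *moves* to $(i,f_{a_j}(t))$ if $f_{a_j}(t)$ lies in a gap $g\subseteq I_i$ and $\pi_g(i)=j$. Every token has at most one move, and tokens of index $0$ have none. So every token reaches at most one token of index $0$.

Only finitely many tokens $(i,t)$ have $t\in X$. Choose an interval $Z_0\subseteq G$ of positive length such that none of them reaches $\{0\}\times Z_0$.

We construct, for each $k$, an index $i_k$, an interval $Z_k\subseteq I_{i_k}$ and a word $u_k$ of length $k$ with two properties: $f_{u_k}(Z_k)=Z_0$, and all tokens in $\{i_k\}\times Z_k$ reach $\{0\}\times Z_0$. Start with $i_0=0$ and the empty word.

By the choice of $Z_0$, the interval $Z_k$ avoids $X$. It therefore lies in a single gap $g\subseteq I_{i_k}$. Put

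$$i_{k+1}=j=\pi_g(i_k),\qquad Z_{k+1}=I_j\cap f_{a_j}^{-1}(Z_k),\qquad u_{k+1}=u_ka_j.$$

The set $Z_{k+1}$ is an interval because $f_{a_j}$ is monotone. It is mapped onto $Z_k$ because $g\subseteq f_{a_j}(I_j)$. Its tokens move to $\{i_k\}\times Z_k$, so both properties are preserved.

Thus $Z_0\subseteq f_{u_k}(H)$ for all $k$, which contradicts (1). □

Equivalently, no $f_a$ increases the $\mu$-distance between two points, as long as the points and their images lie in $X$.

### 3.2 Separating Cycles by Weights

For a cycle $c$ and a vertex $v$ on it, let $\varphi(c,v)$ be the payoff of running around $c$ forever from $v$. A cycle $c$ is *below* a cycle $d$ if $\varphi(c,v)<\varphi(d,v)$ at every vertex $v$ they share. For disjoint cycles this condition is void.

We call $\varphi$ *separable* if the following holds in every arena. Whenever $\mathcal L$ and $\mathcal U$ are sets of cycles, and each cycle in $\mathcal L$ is below each cycle in $\mathcal U$, some real edge weights are negative on all cycles in $\mathcal L$ and positive on all cycles in $\mathcal U$.

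**Lemma 4.** *Every continuous stationary payoff $\psi$ is separable.*

*Proof.* Let $F$ be the set of edges that lie on cycles in $\mathcal U$. For a vertex $v$ on such a cycle, let $q_v$ be the least $\psi(d,v)$ over all $d\in\mathcal U$ through $v$. Apply Lemma 3 to the set consisting of all $\psi(c,v)$ with $c\in\mathcal L\cup\mathcal U$, and all $f_u(q_v)$ with $|u|\le n$. For an edge $e\in F$ leading to $v'$, put $w(e)=r_e(q_{v'})$.

An edge $e$ from $v$ to $v'$ on a cycle $c$ satisfies $f_e(\psi(c,v'))=\psi(c,v)$. For $c\in\mathcal L\cup\mathcal U$, the following sum therefore telescopes:

$$\sum_{e:\,v\to v'\text{ on }c} r_e\big(\psi(c,v')\big)=0.\tag{3}$$

For $d\in\mathcal U$ we have $q_{v'}\le\psi(d,v')$, and hence $w(d)\ge0$. For $c\in\mathcal L$ with all edges in $F$ we have $q_{v'}>\psi(c,v')$, and hence $w(c)\le0$.

We claim that the latter inequality is strict. Otherwise, $r_e(q_{v'})=r_e(\psi(c,v'))$ for each edge $e:v\to v'$ of $c$. Then $r_e$ is constant on the part of its domain between these two points. Choose a vertex $s$ on $c$ that minimises

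$$\delta=\mu(q_s)-\mu(\psi(c,s))>0.$$

Start with the point $q_s$ at $s$, and walk once backwards around $c$, applying the map of each edge. By induction, the point $y$ obtained at a vertex $v$ satisfies $\mu(y)=\mu(\psi(c,v))+\delta$. Indeed, this equation and the minimality of $\delta$ place $y$ between $\psi(c,v)$ and $q_v$, where the next $r_e$ is constant. After the full round we are back at $q_s$. So $q_s$ is a second fixed point of the map of the cycle, which is impossible.

Finally, add a sufficiently small positive constant to all weights on $F$, and give the other edges sufficiently negative weights. □

### 3.3 From Solitary to Two Player Games

The weights of Lemma 4 depend on the cycles to be separated, and we cannot compute them from the unknown scale. It suffices that they exist for as long as no value has been determined. This subsection does not use continuity.

**Theorem 1.** *Games with a positional, stationary and separable payoff can be solved in deterministic polynomial time, given lasso comparisons, an oracle that solves the solitary games of either player with this payoff, and a mean payoff oracle.*

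*Proof.* By Lemma 2(2), it suffices to compute the values. We work in at most $n$ phases. Each phase determines the value of one non-terminal vertex, which then becomes a terminal by Lemma 2(1).

Let $\mathcal A$ be the current arena. Call an edge an *exit* if it leads to a terminal. Its *outcome* is the payoff of the play that starts with it. If all outgoing edges of some non-terminal vertex are exits, its value is the best outcome for its owner, and the phase ends. Otherwise, removing the terminals and exits leaves an arena $\mathcal B$ without sinks.

*Bounds.* We maintain bounds $L_v\le value(v)\le U_v$ on the vertices of $\mathcal B$. Initialise $L$ with the values of $\mathcal A_\sigma$ and $U$ with those of $\mathcal A_\tau$, for arbitrary strategies $\sigma$ of the Maximiser and $\tau$ of the Minimiser. At each Maximiser vertex $v$, raise $L_v$ to at least the outcome of each exit at $v$. At each Minimiser vertex $v$, lower $U_v$ to at most the outcome of each exit at $v$. The phase ends as soon as $L_v=U_v$ for some $v$.

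*Rounds.* Start the learner of Proposition 3 on the edges of $\mathcal B$, and let $\mathcal L=\mathcal U=\emptyset$. For each proposal $w$, solve the mean payoff game on $\mathcal B$ with weights $w$.

Suppose first that $M_{\ge0}\ne\emptyset$. Extend the Maximiser's mean payoff strategy on $M_{\ge0}$ arbitrarily to a strategy $\sigma$ in $\mathcal A$. Compute an optimal Minimiser strategy $\tau$ in the solitary game $\mathcal A_\sigma$ with the true payoff. Replace $L$ by the pointwise maximum of $L$ and the values of $\mathcal A_\sigma$. This is again a lower bound.

Now follow $\sigma$ and $\tau$ from any vertex of $M_{\ge0}$. The play can leave $M_{\ge0}$ only through an exit of the Minimiser, so there are two cases.

- The play takes an exit at a Minimiser vertex $v$. Its outcome is the value of $v$ in $\mathcal A_\sigma$, and it is at least $U_v$. Hence $L_v=U_v$, and the phase ends.
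- The play closes a cycle $c$ within $M_{\ge0}$, so $w(c)\ge0$. For every $v$ on $c$, the number $\varphi(c,v)$ is the value of $v$ in $\mathcal A_\sigma$, so $\varphi(c,v)\le L_v$. Add $c$ to $\mathcal L$, and give the learner the negated incidence vector of $c$.

If $M_{\ge0}=\emptyset$, exchange the roles. Evaluate the Minimiser's mean payoff strategy $\tau$ in the true game, and lower $U$ accordingly. Follow $\tau$ and an optimal response from any vertex of $\mathcal B$. Either the Maximiser takes an exit and the phase ends, or we obtain a cycle $d$ with $w(d)<0$ and $\varphi(d,v)\ge U_v$ for all $v$ on $d$. Add $d$ to $\mathcal U$, and give the learner its incidence vector.

In both cases the answer $z$ satisfies $z\cdot w\le0$, as Proposition 3 requires.

*Termination.* Suppose the learner finishes before the phase ends. Then $L_v<U_v$ for all $v$. The bounds $L$ have only risen and the bounds $U$ have only fallen. For any $c\in\mathcal L$ and $d\in\mathcal U$ with a common vertex $v$, we therefore have

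$$\varphi(c,v)\le L_v<U_v\le\varphi(d,v).$$

Separability provides weights that have a positive scalar product with every answer. This contradicts Proposition 3.

*Size.* Every stored bound is either a lasso with at most $n$ letters, or a path of at most $n$ edges followed by the lasso of a terminal. Thus all stored lassos have length $O(n^2)$, and all oracle calls have polynomial size. □

### 3.4 Solitary Games

It remains to implement the oracle for solitary games. The difficulty is to find the best closed walk through a vertex. Which of two parallel paths is better depends on the continuation, and may change arbitrarily often as the continuation improves.

**Lemma 5.** *Let $\psi$ be continuous and stationary. Given a vertex $s$ and $1\le k\le n$, one can find a closed walk $u$ of length $k$ from $s$ that maximises $\psi(u^\omega)$, or report that there is none, in deterministic polynomial time with lasso comparisons.*

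*Proof.* Unfold the arena into a layered acyclic graph whose source–sink paths are the closed walks in question. Discard all nodes that lie on no such path. If a path exists, let $N\le km$ be the number of remaining edges.

*The iteration.* Let $x_1=\psi(P_0^\omega)$ for an arbitrary source–sink path $P_0$. In step $t$, compute for each node $y$

$$Y_t(y)=\max\{f_p(x_t)\mid p\text{ is a path from }y\text{ to the sink}\}.$$

As the maps are monotone, this is a dynamic programme that compares lassos of length at most $2k$. It also yields a source–sink path $P_t$ whose edges $e:y\to y'$ all satisfy $Y_t(y)=f_e(Y_t(y'))$.

If $Y_t(\text{source})\le x_t$, then $P_{t-1}$ is optimal by (2), and we stop. Otherwise put $x_{t+1}=\psi(P_t^\omega)$, which exceeds $x_t$ by (2). There are finitely many paths, so the iteration stops in some step $R+1$. We have to bound $R$.

*The scale.* Apply Lemma 3 to the set of all $f_p(x_t)$, where $t\le R+1$ and $p$ is a possibly empty path to the sink. For the rest of the proof, identify these points with their images under $\mu$. For a node $y$ and an edge $e:y\to y'$, put

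$$D_t(y)=Y_t(y)-x_t,\qquad g_t=D_t(\text{source}),$$
$$\rho_t(e)=r_e(Y_t(y')),\qquad \Delta_t(e)=D_t(y)-D_t(y').$$

We extend $\rho_t$ and $\Delta_t$ additively to paths. We have $g_t>0$ for $t\le R$, and $\Delta_t(P)=g_t$ for every source–sink path $P$. We need four further facts.

**(a)** $D_t(y)$, $g_t$ and $\rho_t(e)$ are non-increasing in $t$. For the first two, this holds because no $f_p$ increases distances. For the third, it holds because $Y_t(y')$ is non-decreasing in $t$.

**(b)** $\rho_t(e)\le\Delta_t(e)$, with equality for $e$ on $P_t$. This restates the dynamic programme.

**(c)** $\rho_{t+1}(P_t)\le0$ for $t\le R$. To see this, carry $x_{t+1}$ backwards along $P_t$. Since $x_{t+1}$ is the fixed point of $f_{P_t}$, the increments $r_e$ sum to zero. The point reached at a node $y'$ is at most $Y_{t+1}(y')$, so each increment is at least $\rho_{t+1}(e)$.

**(d)** If $l\le t\le R$ and $e:y\to y'$ lies on $P_t$, then $\rho_t(e)\ge\Delta_l(e)-g_l$. Let $p$ be the part of $P_t$ from the source to $y$. Then

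$$Y_t(y)-Y_l(y)\ \ge\ f_p(Y_t(y))-f_p(Y_l(y))\ \ge\ (x_t+g_t)-(x_l+g_l).$$

Hence $D_t(y)\ge D_l(y)-g_l$. Also $D_t(y')\le D_l(y')$ by (a). The claim now follows from the equality in (b).

By (b) and (c), for each $t\le R$ we can choose an edge $e_t$ on $P_t$ with

$$\rho_t(e_t)-\rho_{t+1}(e_t)\ge g_t/k.\tag{4}$$

*The gap halves every $2kN$ steps.* Suppose that $l+2kN\le R$ and $g_{l+2kN}>g_l/2$. Some edge $e$ is chosen in at least $2k+1$ of the steps $l,\dots,l+2kN$. Let $t$ be the last of these. Applying (4) to the earlier ones gives

$$\rho_t(e)<\rho_l(e)-g_l\le\Delta_l(e)-g_l,$$

which contradicts (d).

*Edges disappear.* Put $B=N+2kN\lceil\log_2(2k^2)\rceil$, and let $l=i+B\le R$. Among the steps $i,\dots,i+N$ there are $j<t$ with $e_j=e_t$. In particular, $e_t$ lies on $P_j$. By (a), (c) and (4),

$$\rho_l(P_j)\le\rho_{j+1}(P_j)-g_t/k\le-g_t/k.$$

Repeated halving gives $g_l\le g_t/(2k^2)$. If every edge of $P_j$ lay on one of $P_l,\dots,P_R$, then (a) and (d) would give

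$$\rho_l(P_j)\ge\Delta_l(P_j)-kg_l>-g_t/k,$$

a contradiction. So some edge makes its last appearance on the paths $P_1,\dots,P_R$ in one of the steps $i,\dots,i+B-1$.

There are only $N$ edges. Hence $R\le(N+1)B$, which is polynomial. □

**Corollary 1.** *Solitary games with a continuous stationary payoff can be solved in deterministic polynomial time with lasso comparisons.*

*Proof.* Negating the payoff if necessary, assume that the choices belong to the Maximiser. Expand any terminals into ordinary vertices. Use Lemma 5 to find, for each vertex on a cycle, its best closed walk of length at most $n$. Then use dynamic programming to find, from each vertex, the best play that takes at most $n$ edges and then repeats such a closed walk.

The payoff is positional by Proposition 1, so some best play is a simple path followed by a repeated cycle. By stationarity, the play we found is at least as good. This gives the values, and Lemma 2(2) gives an optimal strategy. □

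### 3.5 Complexity of the Reduction

**Theorem 2.** *There is one deterministic algorithm that solves the games of every continuous positional payoff in time polynomial in $n+m$, using lasso comparisons and a mean payoff oracle. The polynomial does not depend on the payoff. With the algorithm of Proposition 2, lasso comparisons alone suffice.*

*Proof.* Replace the payoff by the payoff $\psi$ of Lemma 1, which has the same lasso comparisons. It is separable by Lemma 4. Apply Theorem 1, and answer its solitary games by Corollary 1. The weights passed to the mean payoff oracle come from the learner, so they have polynomially many bits. □

Schewe's construction [1] answers a call to the mean payoff oracle with two linear programmes. The first yields $M_{\ge0}$ and the Maximiser's strategy. The second, with the players exchanged and weights $-nw-1$, yields the Minimiser's strategy. Thus, given lasso comparisons, all continuous positional games reduce to polynomially many linear programmes in the unit cost model.

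Separability involves only finitely many strict inequalities at a time, so it survives limits.

**Corollary 2.** *Let $\varphi$ be positional and stationary, and suppose that continuous positional payoffs $\varphi_1,\varphi_2,\dots$ converge to $\varphi$ on every lasso. Given lasso comparisons and an oracle for the solitary games of $\varphi$, its two player games can be solved in deterministic polynomial time.*

*Proof.* Suppose each cycle in $\mathcal L$ is below each cycle in $\mathcal U$ under $\varphi$. The same then holds under $\varphi_i$ for large $i$. It also holds under the payoff that Lemma 1 assigns to $\varphi_i$, as that payoff preserves strict inequalities. Lemma 4 provides separating weights. Now apply Theorem 1 and Proposition 2. □

The algorithm needs no knowledge of the approximating payoffs or of their rate of convergence.

## 4 Example

Label each edge with a non-decreasing map $f:[0,1]\to[0,1]$ that satisfies $|f(x)-f(y)|<|x-y|$ for $x\ne y$. By compactness, intervals of length at least $\varepsilon>0$ shrink by a factor bounded away from $1$. Along a play with labels $f_1,f_2,\dots$, the nested intervals $f_1\circ\dots\circ f_k([0,1])$ therefore shrink uniformly to a point, which we take as the payoff. This payoff is continuous and stationary, and hence positional.

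Suppose the labels are linear fractional maps $x\mapsto(px+q)/(rx+s)$ with positive denominator on $[0,1]$. Composing them amounts to multiplying $2\times2$ matrices. Comparing $uv^\omega$ with $u'v'^\omega$ means deciding

$$\exists x,y\in[0,1]:\quad f_v(x)=x,\quad f_{v'}(y)=y,\quad f_u(x)\le f_{u'}(y).$$

This is a fixed formula in sixteen matrix entries. By quantifier elimination, a fixed number of polynomial sign tests decides it. No other part of the algorithm touches the coefficients.

**Corollary 3.** *Games labelled with such linear fractional maps can be solved with a number of arithmetic operations and comparisons polynomial in $n+m$, for arbitrary real coefficients. For rational coefficients, all intermediate numbers have bit length polynomial in the input length.* □

For a concrete run, take $f_a(x)=x/(1+x)$ and $f_b(x)=1/(2-x)$. Neither has a Lipschitz constant below $1$. Let a Maximiser vertex $v_1$ have a loop labelled $a$ and an edge to $v_2$ labelled $b$. Let a Minimiser vertex $v_2$ have a loop labelled $b$ and an edge to $v_1$ labelled $a$.

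The loops have payoffs $0$ and $1$. The cycle of length two has payoff $\gamma=(\sqrt5-1)/2$ from $v_1$ and $1-\gamma$ from $v_2$. Initialising with the two loop strategies gives $L=(0,0)$ and $U=(1,1)$. The table shows a possible run, with small weights in place of the ellipsoid centres.

| Weights of loop at $v_1$, long cycle, loop at $v_2$ | Mean payoff strategy | Cycle found | Change of bounds |
|---|---|---|---|
| $0,\ 0,\ 0$ | Maximiser loops | loop at $v_1$ joins $\mathcal L$ | none |
| $-1,\ 0,\ 0$ | Maximiser moves to $v_2$ | long cycle joins $\mathcal L$ | $L=(\gamma,1-\gamma)$ |
| $-1,\ -1,\ -1$ | Minimiser loops | loop at $v_2$ joins $\mathcal U$ | none |
| $-1,\ -1,\ 1$ | Minimiser moves to $v_1$ | long cycle | $U=(\gamma,1-\gamma)$ |

In the last round the bounds meet. Had the run continued, the long cycle would have needed both a negative and a positive weight.

## 5 Discussion

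For continuous payoffs, memoryless determinacy and the ability to compare lassos are enough to solve games in polynomial time. Neither linearity, nor a contraction rate, nor a bound on the precision of the data is required. For stationary payoffs, the remaining task is essentially unavoidable, since picking the better of two lassos is itself a game with a single choice. Mean payoff games cannot be bypassed either, since they reduce to discounted games [17].

Our results have two limits. They concern deterministic games only. For discontinuous payoffs, they require stationarity, separability and a solver for solitary games. We leave open whether two player games reduce to solitary games in polynomial time for every positional payoff.
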